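# On the near optimal approximation of Barron's class by logistic networks with unrestricted weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of Barron's class on the unit ball of $\mathbb R^d$, for fixed $d\ge2$, by networks with one hidden layer of $n$ logistic units. Stochastic constructions give an $L_2$ error of order $n^{-1/2-1/(2d)}$. We prove that with unrestricted weights the true order is $n^{-1/2-1/d}$, up to logarithmic factors, in every $L_q$, $1\le q\le\infty$. The upper bound also holds for tanh, softplus, ELU, SiLU and GELU. It rests on a new representation: up to logarithmic factors, $Nm^{1-1/d}+m$ real exponentials suffice to approximate any $m$ plane waves of frequency at most $N$ simultaneously. The gain requires very large weights. Logistic networks with outer coefficients of size $\exp(n^{o(1)})$ cannot improve the stochastic exponent in $L_2$.

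**Keywords:** neural networks, Barron's class, exponential sums, stochastic approximation, upper and lower bounds

## 1. Introduction

Many rates of approximation by neural networks are proved by writing the target function as an average of neurons and drawing a sample. It is natural to ask whether a different construction could do much better. Maiorov and Meir [12] studied this question for Sobolev classes of smoothness $r$ in $d$ variables. They obtained the order $n^{-r/d+\varepsilon}$ by a stochastic method, and proved that logistic networks cannot improve on $(n\log n)^{-r/d}$, however large their weights are. We ask the same question for the class on which the stochastic method was first used for sigmoidal networks, and find the opposite answer.

We write
$$
H_n(\varphi)=\Big\{h(x)=\sum_{k=1}^n c_k\varphi(a_k\cdot x+b_k):\ a_k\in\mathbb R^d,\ b_k,c_k\in\mathbb R\Big\},
$$
and denote the logistic function by $\sigma(t)=(1+e^{-t})^{-1}$. For $s>0$, let $\Gamma^s$ consist of the real functions on the unit ball that have a representation
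$$
f(x)=\int_{\mathbb R^d}e^{i\xi\cdot x}\,d\mu(\xi),\qquad \int_{\mathbb R^d}(1+|\xi|)^s\,d|\mu|(\xi)\le1, \tag{1}
$$
with a complex measure $\mu$. The case $s=1$ is Barron's class (see also remark 1).

Barron [3] proved that sigmoidal networks approximate $\Gamma^1$ in $L_2$ with error $O(n^{-1/2})$. Makovoz [13] improved this to $O(n^{-1/2-1/(2d)})$ by stratified sampling. To our knowledge this has remained the best upper bound for logistic networks on $\Gamma^1$; see the recent survey [16]. The lower bounds in [2,13] have the larger exponent $1/2+1/d$.

Siegel and Xu [20] showed that Makovoz's exponent is sharp, for bounded coefficients, on the convex hull of the indicators of half-spaces. That result does not settle the question for the smaller class $\Gamma^1$. The order $n^{-1/2-s/d}$ is known for trigonometric sums and cosine networks [5,19]. For ReLU networks, Klusowski and Barron [9] reached the exponent $1/2+1/d$ under the stronger assumption $s=2$. Rates for other activation functions are given in [18,19].

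In this paper we prove, for $d\ge2$ and $1\le q\le\infty$, that
$$
c\,(n\log n)^{-1/2-1/d}\le \operatorname{dist}\big(\Gamma^1,H_n(\sigma),L_q\big)\le C\,n^{-1/2-1/d}(\log n)^{C}.
$$
More generally, the optimal exponent on $\Gamma^s$ is $1/2+s/d$ whenever $s\ge d/(2d-2)$. On these classes, therefore, the monotone logistic unit attains the same exponent as the cosine.

We also prove that logistic networks with $\sum|c_k|\le\exp(n^{o(1)})$ cannot improve Makovoz's exponent on $\Gamma^1$ in $L_2$. Thus the stochastic constructions of [3,13] lose a power of $n$, and the size of the weights changes the exponent of approximation.

The upper bound comes from the following observation. The tail of a logistic unit is a real exponential. Reproducing one plane wave of frequency $N$ takes about $N$ real exponentials, so reproducing $m$ waves separately takes about $Nm$. However, the waves can share exponentials. We pass a single rational curve through all the frequencies, along which the plane waves continue analytically to real exponentials. A contour integral then recovers all the waves from one Taylor expansion. Up to logarithmic factors the cost is $Nm^{1-1/d}+m$. The first term is the order of the length of a shortest tour through $m$ points in a ball of radius $N$, in the worst case.

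Several ingredients are classical.

- Difference quotients in the weights were used by Leshno et al. [10] and Mhaskar [14]. See [7,11] for recent Sobolev estimates with smooth activation functions.
- Ordering points along a space-filling curve is a standard way to obtain a short tour [17].
- Cantor sets built from nested quadratic polynomials are familiar in approximation theory [8], and our contour integral is a form of Hermite's interpolation formula [21].
- The lower bound for unrestricted weights uses the argument of [12].

Our constants depend on $d$, and the logarithmic factors are not sharp. For $s<d/(2d-2)$ we do not determine the optimal exponent for logistic networks.

Section 2 contains the representation of plane waves, and section 3 derives the upper bound from it. The lower bounds for unrestricted and for moderate weights are proved in sections 4 and 5.

## 2. A representation of plane waves by real exponentials

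Throughout the paper $d\ge2$, $B^d$ is the unit ball of $\mathbb R^d$, $L_q=L_q(B^d)$, and
$$
\operatorname{dist}(W,H,L_q)=\sup_{f\in W}\inf_{h\in H}\|f-h\|_q .
$$
The Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$ is denoted by $|\cdot|$. The letters $C,c$ denote positive constants that depend only on $d$ and $s$.

### 2.1. Ordering the frequencies

We use words $w=(e_0,\dots,e_{j-1})$ with letters $e_i=\pm1$, and write $|w|=j$. The parent of $w$ is obtained by deleting its last letter. The word $w^*$ is obtained by changing the sign of its first letter.

**Lemma 1.** Let $J\ge2$, and let $X\subset\mathbb R^d$ consist of at most $2^{J-2}$ points of norm at most $N$. There are vectors $\xi_w\in\mathbb R^d$, $|w|\le J$, with $\xi_\emptyset=0$ and $\xi_{w^*}=-\xi_w$, such that $X\subset\{\xi_w:|w|=J\}$ and
$$
|\xi_w-\xi_{w'}|\le \ell_j:=C_0N2^{-j/d}
$$
whenever $|w|=j\ge1$ and $w'$ is the parent of $w$. Here $C_0$ depends only on $d$.

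*Proof.* There is a surjection $\gamma:[0,1]\to[-N,N]^d$ with $|\gamma(t)-\gamma(t')|\le CN|t-t'|^{1/d}$; see [15]. Put $m=2^{J-2}$. Take $m$ parameters, with repetitions allowed, whose images include $X$. Add the parameters $1/m,2/m,\dots,1$, and sort the list as $t_1\le\dots\le t_{2m}$. Any $k$ consecutive terms lie in an interval of length $(k+1)/m$.

Assign $\gamma(t_1),\dots,\gamma(t_{2m})$, in lexicographic order, to the words of length $J$ that begin with $+1$. Give each shorter word beginning with $+1$ the vector of its first descendant of length $J$. Define the remaining vectors by $\xi_\emptyset=0$ and $\xi_{w^*}=-\xi_w$.

A word of length $j\ge1$ has $2^{J-j}$ consecutive descendants of length $J$, whose parameters differ by at most $8\cdot2^{-j}$. This gives the estimate for words of length at least two. For words of length one it follows from $|\xi_w|\le\sqrt d\,N$. □

### 2.2. Interpolation on a Cantor set

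Fix $\rho=128$ and $\Lambda=20\rho$, and define polynomials of degree $2^j$ by
$$
P_0(z)=z,\qquad P_{j+1}=\Lambda(P_j^2-1).
$$
For $t\le j$ they satisfy
$$
P_j(z)-P_j(z')=\big(P_t(z)-P_t(z')\big)\prod_{i=t}^{j-1}\Lambda\big(P_i(z)+P_i(z')\big). \tag{2}
$$

Let $\mathbb D=\{u\in\mathbb C:|u|\le2\rho\}$. The inverse branches $\psi_{\pm1}(u)=\pm\sqrt{1+u/\Lambda}$ of $P_1$ map $\mathbb D$ into the discs of radius $1/10$ about $\pm1$, and $|\psi_{\pm1}'|\le1/\Lambda$ on $\mathbb D$. For a word $w=(e_0,\dots,e_{j-1})$ put
$$
\psi_w=\psi_{e_0}\circ\dots\circ\psi_{e_{j-1}},\qquad z_w=\psi_w(0).
$$
Then $P_j\circ\psi_w$ is the identity on $\mathbb D$, and $E_j=\{z:|P_j(z)|\le2\rho\}$ is the disjoint union of the sets $\psi_w(\mathbb D)$, $|w|=j$. For $i<j$ and $u,u'\in\mathbb D$,
$$
|P_i(\psi_w(u))-e_i|\le\tfrac1{10},\qquad |P_i(\psi_w(u))-P_i(\psi_w(u'))|\le\Lambda^{i-j}|u-u'|. \tag{3}
$$
In particular, $|P_i|\le2$ on $E_j$ for $i<j$.

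The real numbers $z_w$, $|w|=j$, are the zeros of $P_j$, and $z_{w^*}=-z_w$. Their Lagrange polynomials are
$$
L_w(z)=\frac{P_j(z)}{P_j'(z_w)(z-z_w)} .
$$

**Lemma 2.** For $j\ge1$ and $z\in E_j$ we have $\sum_{|w|=j}|L_w(z)|\le2$.

*Proof.* Let $z\in\psi_{\bar w}(\mathbb D)$ with $|\bar w|=j$. Fix $w$, and put $y_i=P_i(z)$ and $c_i=P_i(z_w)$. By (2) and the chain rule,
$$
L_w(z)=\prod_{i=0}^{j-1}\frac{y_i+c_i}{2c_i}.
$$
Let $t$ be the length of the common initial segment of $w$ and $\bar w$. We have $|2c_i|\ge1$ for $i<j$, and $|y_t-c_t|\le2\rho$. By (3), $|y_i-c_i|\le2\rho\Lambda^{i-t}$ for $i<t$. The product of the factors with $i<t$ therefore has modulus at most $\prod_{k\ge1}(1+2\rho\Lambda^{-k})\le e^{1/5}$.

If $t<j$, then $|y_t-c_t|\ge1$. By (2), the product of the remaining factors has modulus
$$
\frac{|y_j|}{|y_t-c_t|\prod_{i=t}^{j-1}|2\Lambda c_i|}\le2\rho\Lambda^{t-j}.
$$
There are $2^{j-t-1}$ words with a given $t<j$, and one word with $t=j$. Hence the sum is at most
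$$
e^{1/5}\Big(1+2\rho\sum_{k\ge1}2^{k-1}\Lambda^{-k}\Big)\le\tfrac65e^{1/5}<2. \qquad\square
$$

We now pass a curve through the vectors of lemma 1. Its essential property is that its imaginary part near a pole of level $j$ is controlled by $\ell_j$ rather than by $N$.

**Lemma 3.** There is an odd rational map $A$ with values in $\mathbb C^d$ and real coefficients such that

(a) $A(\infty)=0$, and every pole of $A$ satisfies $P_j(z)=\rho$ for some $1\le j\le J$;

(b) $A(z_w)=\xi_w$ for $|w|=J$;

(c) $|\operatorname{Im}A(z)|\le C\ell_j/\eta$ whenever $1\le j\le J$ and $|1-P_j(z)/\rho|=\eta\in(0,1/2]$.

*Proof.* Put $A_0=0$ and $A_j=A_{j-1}+\Delta_j$, where
$$
\Delta_j=\frac1{1-P_j/\rho}\sum_{|w|=j}v_wL_w,\qquad v_w=\xi_w-A_{j-1}(z_w).
$$
The vectors $v_w$ are well defined, since $|P_i(z_w)|\le2$ for $i<j$. Clearly $A_j(z_w)=\xi_w$ for $|w|=j$. By induction the $v_w$ are real and $v_{w^*}=-v_w$. Since $P_j$ is even, $\Delta_j$ is odd. It vanishes at infinity because $\deg L_w<\deg P_j$. Thus $A=A_J$ satisfies (a) and (b).

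Let $V_j=\max_{|w|=j}|v_w|$. By lemma 2,
$$
|\Delta_j|\le\frac{2V_j}{|1-P_j/\rho|}\quad\text{on }E_j,\qquad |\Delta_j|\le2V_j\quad\text{outside }E_j. \tag{4}
$$
The second inequality follows from the first and the maximum principle.

For $|w|=i$, the map $\Delta_i\circ\psi_w$ is bounded by $4V_i$ on $|u|\le\rho/2$. By Cauchy's estimate its Lipschitz constant on $|u|\le2$ is at most $16V_i/\rho$. Together with (3), this gives for $|w|=j$
$$
|\Delta_i(\psi_w(u))-\Delta_i(z_w)|\le\frac{16}\rho V_i\Lambda^{i-j}|u|. \tag{5}
$$
This inequality holds if $i<j$ and $u\in\mathbb D$, and also if $i=j$ and $|u|\le2$.

We claim that $V_j\le2\ell_j$. This is clear for $j=1$. The nodes of the two children of $w$ are $\psi_w(\pm1)$. By (5), the induction hypothesis and the inequality $\ell_i\le2^{j+1-i}\ell_{j+1}$,
$$
V_{j+1}\le\ell_{j+1}+\frac{16}\rho\sum_{i=1}^jV_i\Lambda^{i-j}\le\Big(1+\frac{128}\rho\Big)\ell_{j+1}=2\ell_{j+1}.
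$$

Finally, let $z$ be as in (c). Then $z=\psi_w(u)$ for some $|w|=j$ and $u\in\mathbb D$. Since $|P_j(z)|>2$, the point $z$ lies outside $E_i$ for every $i>j$. From (4) and (5),
$$
|A(z)-A_{j-1}(z_w)|\le32\sum_{i<j}V_i\Lambda^{i-j}+\frac{2V_j}\eta+2\sum_{i>j}V_i\le\frac{C\ell_j}\eta .
$$
The vector $A_{j-1}(z_w)$ is real, so (c) follows. □

### 2.3. The contour integral representation

For $1\le|w|=j\le J$ put
$$
\eta_j=\tfrac16\,2^{-(J-j+1)/2},\qquad O_w=\psi_w\big(\{u:|1-u/\rho|\le\eta_j\}\big).
$$
On $O_w$ we have $|P_j|\ge\rho/2$, and $|P_i|\le2$ for $i<j$. Hence these closed Jordan domains are pairwise disjoint, and they contain no zero of $P_J$. All poles of $A$ lie in their interiors. The next lemma provides a polynomial that suppresses $e^{iA(z)\cdot x}$ on their boundaries.

**Lemma 4.** For $0<\varepsilon<1$ there is a polynomial $Q$ with
$$
\deg Q\le CJ^{85}\big(N2^{J(1-1/d)}+2^J\log(2^J/\varepsilon)\big)
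$$
such that $|Q|\ge2^{-J}$ at the zeros of $P_J$, and
$$
|Q|\,e^{|\operatorname{Im}A|}\le2^j\,64^{-J}\varepsilon\quad\text{on }\partial O_w,\qquad1\le|w|=j\le J.
$$

*Proof.* For an integer $r\ge1$ let
$$
D_r(u)=\sum_{i=0}^{r-1}\binom{2r-1}iu^i(1-u)^{2r-1-i}.
$$
The binomial theorem gives $D_r(u)+D_r(1-u)=1$ and
$$
|D_r(u)|\le(1+2|u|)^{2r}\quad(u\in\mathbb C),\qquad |D_r(1-u)|\le(6|u|)^r\quad(|u|\le\tfrac12). \tag{6}
$$
In particular, $1/2\le|D_r(u)|\le2$ for $|u|\le2/\rho$. We take
$$
Q=\prod_{j=1}^JD_{r_j}(P_j/\rho),
$$
with integers $r_j\ge1$ to be chosen. At a zero of $P_J$ all the numbers $|P_j|$ are at most 2, so $|Q|\ge2^{-J}$ there.

Put $S_j=\sum_{i=j+1}^Jr_i2^i$. Let $z\in\partial O_w$ with $|w|=j$, and write $k=J-j+1$. The factors of $Q(z)$ with index $i<j$ have modulus at most 2. By (6), the factor with index $j$ has modulus at most $2^{-kr_j/2}$.

To treat $i>j$, put $Y_i=2\Lambda\max(1,|P_i(z)|)$. Then $Y_{i+1}\le Y_i^2$ and $Y_j\le4\Lambda\rho<2^{21}$. By (6), the factor with index $i$ has modulus at most $Y_i^{2r_i}\le2^{42r_i2^{i-j}}$.

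Since $1-1/d\ge1/2$, lemma 3(c) gives $e^{|\operatorname{Im}A(z)|}\le2^{2^{-j}T_1}$ with $T_1=CN2^{J(1-1/d)}$. Altogether,
$$
\log_2\big(|Q(z)|e^{|\operatorname{Im}A(z)|}\big)\le j-\frac{kr_j}2+2^{-j}(42S_j+T_1). \tag{7}
$$

Let $T=T_1+2^J\log_2(64^J/\varepsilon)$, and define successively, for $j=J,J-1,\dots,1$,
$$
r_j=\Big\lceil\frac{84}k\,2^{-j}(S_j+T)\Big\rceil .
$$
The right side of (7) is then at most $j-\log_2(64^J/\varepsilon)$, as required.

It remains to bound the degree. Since $2^j\le2^J/k\le T/k$,
$$
S_{j-1}+T\le\Big(1+\frac{85}k\Big)(S_j+T)\le\Big(1+\frac1k\Big)^{85}(S_j+T).
$$
Therefore $\deg Q\le2S_0\le2(J+1)^{85}T$. □

**Theorem 1.** Let $d\ge2$, $N\ge1$ and $0<\varepsilon<1$. Let $X\subset\mathbb R^d$ be a set of $m\ge1$ points of norm at most $N$. There is a set $Z\subset\mathbb R^d$ with
$$
|Z|\le C\log^{85}(2m)\,\big(Nm^{1-1/d}+m\log(2m/\varepsilon)\big)
$$
such that for every $\xi\in X$ there are complex numbers $\lambda_{\xi,a}$ with
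$$
\max_{x\in B^d}\Big|e^{i\xi\cdot x}-\sum_{a\in Z}\lambda_{\xi,a}e^{a\cdot x}\Big|\le\varepsilon .
$$

*Proof.* Take the least $J\ge2$ with $2^{J-2}\ge m$. Let $A$ and $Q$ be given by lemmas 3 and 4, and put $M=\deg Q$. For $x\in B^d$ the function $\Phi_x(z)=e^{iA(z)\cdot x}$ is holomorphic away from the poles of $A$. Near infinity it has an expansion
$$
\Phi_x(z)=\sum_{l\ge0}\phi_l(x)z^{-l}.
$$

Given $\xi\in X$, choose a zero $\zeta$ of $P_J$ with $A(\zeta)=\xi$. The point $\zeta$ and all the sets $O_w$ lie in $|z|<2$. By the residue theorem,
$$
\frac1{2\pi i}\oint_{|z|=2}\frac{Q(z)\Phi_x(z)}{Q(\zeta)(z-\zeta)}\,dz
=e^{i\xi\cdot x}+\sum_{1\le|w|\le J}\frac1{2\pi i}\oint_{\partial O_w}\frac{Q(z)\Phi_x(z)}{Q(\zeta)(z-\zeta)}\,dz. \tag{8}
$$
The left side is a linear combination of $\phi_0(x),\dots,\phi_M(x)$ with coefficients independent of $x$.

Let $|w|=j$. By (3), the length of $\partial O_w$ is at most $2\pi(\rho/4)\Lambda^{-j}$. For $z\in\partial O_w$ we have $|P_j(z)-P_j(\zeta)|\ge\rho/4$, so (2) gives $|z-\zeta|\ge(\rho/4)(4\Lambda)^{-j}$. There are $2^j$ words of length $j$. By lemma 4, the modulus of the sum in (8) is at most
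$$
2^J\sum_{j=1}^J2^j\cdot4^j\cdot2^j\,64^{-J}\varepsilon\le\frac\varepsilon2 .
$$

It remains to approximate the functions $\phi_l$. Since $A$ is odd, has real coefficients and vanishes at infinity, the map $a(t)=iA(1/(it))$ is analytic near $t=0$ and is real for real $t$. Moreover,
$$
e^{a(t)\cdot x}=\sum_{l\ge0}i^l\phi_l(x)t^l .
$$
Thus $\phi_l(x)$ is a constant multiple of the $l$-th derivative of $e^{a(t)\cdot x}$ at $t=0$. For $l\le M$, this derivative is the limit as $\tau\to0$, uniformly on $B^d$, of a difference quotient formed at the points $0,\tau,\dots,M\tau$. Hence $Z=\{a(0),a(\tau),\dots,a(M\tau)\}$ has the required property for small $\tau>0$. □

## 3. Upper bound

We say that a continuous function $\varphi$ has an *exponential tail* if there are real sequences $\alpha_k,\beta_k,\gamma_k,\delta_k$ such that
$$
\gamma_k\varphi(\alpha_kt+\beta_k)+\delta_k\to e^t
$$
uniformly on compact subsets of $\mathbb R$. Constants belong to $H_1(\varphi)$. Consequently every element of $H_n(\exp)$ is a uniform limit on $B^d$ of elements of $H_{n+1}(\varphi)$.

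**Examples.** For $\sigma(t)$, for softplus $\log(1+e^t)$ and for SiLU $t\sigma(t)$, we have $\varphi(t-k)/\varphi(-k)\to e^t$. The function $\tanh t=2\sigma(2t)-1$ reduces to $\sigma$, and ELU equals $e^t-1$ for $t<0$. For the normal distribution function $F$ and for GELU $tF(t)$, the usual tail asymptotics give $\varphi(t/k-k)/\varphi(-k)\to e^t$.

We use the following standard sampling estimate to select frequencies.

**Lemma 5.** Let $\nu\ge2$ and $1\le m\le2\nu$. Let $\mu$ be a complex measure of total variation $\|\mu\|$, concentrated on $|\xi|\le N\le2\nu$. There are frequencies $|\xi_k|\le N$ and coefficients with $\sum|\lambda_k|\le\|\mu\|$ such that
$$
\Big\|\int e^{i\xi\cdot x}d\mu(\xi)-\sum_{k=1}^m\lambda_ke^{i\xi_k\cdot x}\Big\|_\infty\le C\|\mu\|\sqrt{\frac{\log\nu}m}.
$$

*Proof.* Assume that $\|\mu\|=1$, and write $d\mu=\theta\,d|\mu|$ with $|\theta|=1$. Draw $\xi_1,\dots,\xi_m$ independently from $|\mu|$, and put $\lambda_k=\theta(\xi_k)/m$. The ball has a $\nu^{-2}$-net with at most $(3\nu^2)^d$ points. By Hoeffding's inequality and the union bound, the estimate holds at all these points with positive probability. Both functions have Lipschitz constant at most $2\nu$, so passing to the whole ball adds at most $4/\nu$. □

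**Theorem 2.** Let $d\ge2$ and $s>0$, and let $\varphi$ have an exponential tail. Then for $n\ge2$,
$$
\operatorname{dist}\big(\Gamma^s,H_n(\varphi),L_\infty\big)\le C\,n^{-\kappa}(\log n)^{C},\qquad \kappa=\min\Big\{s,\ \frac12+\frac sd\Big\}.
$$

*Proof.* Let $f$ be given by (1), and let $\nu\ge2$. Put $N_j=2^j\nu^{1/d}$, and let $j_*$ be the least index with $N_{j_*}\ge\nu$. Then $j_*\le C\log\nu$ and $N_{j_*}\le2\nu$. The frequencies $|\xi|>N_{j_*}$ contribute at most $\nu^{-s}$, and we discard them.

*Low frequencies.* Let $K=\lceil e^2N_0\rceil$. The part of $f$ with $|\xi|\le N_0$ differs from its Taylor polynomial of degree $K-1$ by at most
$$
\frac1{K!}\int_{|\xi|\le N_0}|\xi|^Kd|\mu|\le\frac{N_0^K}{K!}\le e^{-K}\le C\nu^{-s}.
$$
In this polynomial replace each coordinate $x_i$ by $(e^{\tau x_i}-1)/\tau$. The result is a combination of at most $K^d\le C\nu$ real exponentials, and it converges uniformly to the polynomial as $\tau\to0$.

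*Intermediate frequencies.* For $1\le j\le j_*$, the shell $N_{j-1}<|\xi|\le N_j$ has $|\mu|$-measure at most $\min(1,CN_j^{-s})$. Apply lemma 5 to this shell with
$$
m_j=\big\lceil(\nu/N_j)^{d/(d-1)}\big\rceil\le2\nu .
$$
The error is at most
$$
C\sqrt{\log\nu}\;N_j^{-s}(N_j/\nu)^{d/(2d-2)}.
$$
The expression $N^{-s}(N/\nu)^{d/(2d-2)}$ is monotone in $N$. It equals $\nu^{-1/2-s/d}$ at $N=\nu^{1/d}$, and $\nu^{-s}$ at $N=\nu$. Hence the error is at most $C\nu^{-\kappa}\sqrt{\log\nu}$.

Now apply theorem 1 to the selected frequencies, with $\varepsilon=\nu^{-s}$. Since $N_jm_j^{1-1/d}\le C\nu$, this replaces the trigonometric sum by a combination of at most $C\nu\log^{86}\nu$ real exponentials. The additional error is at most $\nu^{-s}$.

Adding all parts and taking the real part, we obtain a real exponential sum with at most $C\nu\log^{87}\nu$ terms and error at most $C\nu^{-\kappa}\log^{3/2}\nu$. For large $n$ take $\nu=cn/\log^{87}n$, so that the number of terms is less than $n$, and use the exponential tail of $\varphi$. For bounded $n$ the claim follows from $\|f\|_\infty\le1$. □

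**Remark 1.** Barron [3] uses the representation $f(x)=f(0)+\int(e^{i\xi\cdot x}-1)\,d\mu$ with $\int|\xi|\,d|\mu|\le1$. Theorem 2 with $s=1$ holds for this larger class as well. The same bounds apply to the masses of the shells and to the Taylor remainder, and constants are free. The lower bounds below pass to this class by inclusion.

## 4. Lower bound – unrestricted weights

We next show that the exponent $1/2+s/d$ cannot be exceeded. The proof is that of Maiorov and Meir [12], with the test functions normalized in $\Gamma^s$.

**Theorem 3.** For $d\ge2$, $s>0$ and $n\ge2$,
$$
\operatorname{dist}\big(\Gamma^s,H_n(\sigma),L_1\big)\ge c\,(n\log n)^{-1/2-s/d}.
$$

For an integer $K\ge1$ put $m=K^d$, $\delta=1/(K\sqrt d)$ and $G=\{0,\dots,K-1\}^d$. Let $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ otherwise, and define
$$
\mathcal S=\big\{(\operatorname{sgn}h(\delta k))_{k\in G}:\ h\in H_n(\sigma)\big\}.
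$$

**Lemma 6** (cf. [12, lemma 8]). If $m\ge(d+2)n$, then $|\mathcal S|\le2(2em^2)^{(d+2)n}$.

*Proof.* We use the following form of Warren's theorem [23], given in [1, theorem 8.3]. If $m\ge W$, then $m$ polynomials of degree at most $D$ in $W$ real variables produce at most $2(2emD/W)^W$ sign vectors.

With $\tau_i=e^{-b_i}$ and $t_{il}=e^{-\delta a_{il}}$, we have
$$
h(\delta k)=\sum_{i=1}^n\frac{c_i}{1+\tau_it_{i1}^{k_1}\cdots t_{id}^{k_d}} .
$$
Multiplying by the positive denominators gives a polynomial of degree at most $ndK$ in $W=(d+2)n$ variables. The claim follows. □

*Proof of theorem 3.* By Hoeffding's inequality, a Hamming ball of radius $m/4$ in $\{-1,1\}^G$ has at most $2^me^{-m/8}$ points. By lemma 6 we can therefore choose $K$, with $m\le Cn\log n$, such that some sign vector $(\epsilon_k)$ differs from every element of $\mathcal S$ in at least $m/4$ places.

Let $\eta$ be a smooth function supported in $[-\frac12,\frac12]^d$ and equal to 1 on $[-\frac14,\frac14]^d$. Put $f_0(x)=\sum_{k\in G}\epsilon_k\eta(x/\delta-k)$. Then
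$$
\int(1+|\xi|)^s|\hat f_0(\xi)|\,d\xi\le\delta^{-s}\int(1+|\zeta|)^s|\hat\eta(\zeta)|\,\Big|\sum_{k\in G}\epsilon_ke^{-ik\cdot\zeta}\Big|\,d\zeta\le CK^{s+d/2}.
$$
For the last step, apply the Cauchy–Schwarz inequality on each period cube and use the rapid decay of $\hat\eta$. Thus $f=\beta f_0$ belongs to $\Gamma^s$ for $\beta=cK^{-s-d/2}$.

Let $h\in H_n(\sigma)$ and $y\in[-\delta/4,\delta/4]^d$. Since $h(\cdot+y)\in H_n(\sigma)$,
$$
\sum_{k\in G}|f(\delta k+y)-h(\delta k+y)|\ge\beta m/4 .
$$
All the points $\delta k+y$ lie in $B^d$. Integration over $y$ gives $\|f-h\|_1\ge c\beta\ge c(n\log n)^{-1/2-s/d}$. □

Theorems 2 and 3 yield our main result.

**Corollary 1.** Let $d\ge2$, $s\ge d/(2d-2)$ and $1\le q\le\infty$. Then for $n\ge2$,
$$
c\,(n\log n)^{-1/2-s/d}\le\operatorname{dist}\big(\Gamma^s,H_n(\sigma),L_q\big)\le C\,n^{-1/2-s/d}(\log n)^C .
$$
In particular, this holds for $s=1$ and every $d\ge2$.

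**Remark 2.** For $\varphi=\exp$, the exponent $\kappa$ of theorem 2 is optimal for every $s>0$. Theorem 3 applies, because $H_n(\exp)$ lies in the closure of $H_n(\sigma)$. In addition, a real exponential sum with $n$ terms changes sign at most $n-1$ times on a line. Its $L_1$ distance from $(1+N)^{-s}\cos Nx_1$, with $N=Cn$, is therefore at least $cn^{-s}$.

## 5. Lower bound – moderate weights

Let $H_n^V(\sigma)$ consist of the networks in $H_n(\sigma)$ with $\sum|c_k|\le V$. The inner weights and the thresholds remain arbitrary.

**Theorem 4.** For $d\ge2$, $s>0$, $n\ge2$ and $V\ge1$,
$$
\operatorname{dist}\big(\Gamma^s,H_n^V(\sigma),L_2\big)\ge c\,n^{-1/2-(2s-1)/(2d)}\,\big(\log(nV)\big)^{-2s}.
$$

We test the error against wave packets of ridgelet type [4,6], and discard the packets that interact with a neuron. A related exclusion argument was used for ReLU networks by Wang [22].

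Fix a nonnegative function $\chi$ on $\mathbb R^d$, supported in $|y|\le1/4$, with $\int\chi=1$ and
$$
|\partial^\alpha\chi|\le C^{|\alpha|+1}(\alpha!)^2\quad\text{for all }\alpha .
$$
The standard exponential bump function has these properties. They imply $|\hat\chi(\zeta)|\le Ce^{-c\sqrt{|\zeta|}}$.

Let $K\ge4$ be an integer, let $L\ge1$, and put $N=LK$. Choose a set $\Omega$ of unit vectors with $cK^{d-1}\le|\Omega|\le CK^{d-1}$ and $|\omega\pm\omega'|\ge4/K$ for distinct $\omega,\omega'\in\Omega$. For $\omega\in\Omega$ and integers $|l|\le K/2$ put
$$
g_{\omega,l}(x)=\chi(K\omega\cdot x-l,\ x^\perp)\cos(N\omega\cdot x),
$$
where $x^\perp$ denotes orthonormal coordinates perpendicular to $\omega$. These functions are supported in $B^d$ and satisfy $\|g_{\omega,l}\|_2^2\le C/K$. For fixed $\omega$ their supports are disjoint.

**Lemma 7.** The following estimates hold with $\varepsilon=Ce^{-c\sqrt L}$. Here $v$ denotes a unit vector.

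(a) If $|v\pm\omega|\ge2/K$ for both signs, and $u$ is a measurable function with $|u|\le1$, then $|\langle g_{\omega,l},u(v\cdot x)\rangle|\le\varepsilon$.

(b) We have $|\langle g_{\omega,l},\cos(N\omega\cdot x)\rangle-1/(2K)|\le\varepsilon$, and $|\langle g_{\omega,l},g_{\omega',l'}\rangle|\le\varepsilon$ for $\omega\ne\omega'$.

(c) If $|v-\omega|<2/K$ and $|t-l/K|>6/K$, then $|\langle g_{\omega,l},\sigma(a(v\cdot x-t))\rangle|\le\varepsilon$ for all real $a$.

*Proof.* We have
$$
|\hat g_{\omega,l}(\xi)|\le\frac CK\sum_\pm e^{-c\sqrt{|\zeta_\pm|}},\qquad\zeta_\pm=\Big(\frac{\omega\cdot\xi\pm N}K,\ \xi^\perp\Big). \tag{9}
$$
If $v$ is as in (a), then $|v^\perp|\ge1/K$. Considering $|\tau|\le N/2$ and $|\tau|>N/2$ separately, we find that $|\zeta_\pm|\ge\max(L/2,|\tau|/K)$ for $\xi=\tau v$. Hence
$$
\int_{\mathbb R}|\hat g_{\omega,l}(\tau v)|\,d\tau\le Ce^{-c\sqrt L}.
$$
By the Fourier slice theorem, a bound of the same form holds for the integral of $g_{\omega,l}$ over every hyperplane perpendicular to $v$. This proves (a).

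The first estimate in (b) follows from $\cos^2\theta=(1+\cos2\theta)/2$ and the decay of $\hat\chi$. For the second, consider the double cone of directions at distance less than $2/K$ from $\pm\omega$. Outside this cone $|\zeta_\pm|\ge L/2$, so by (9) the $L_2$ norm of $\hat g_{\omega,l}$ there is at most $Ce^{-c\sqrt L}$. The cones for distinct $\omega$ are disjoint, and Plancherel's theorem gives the claim.

For (c), note that $\sigma$ is holomorphic and bounded on the double sector $|\operatorname{Im}z|\le|\operatorname{Re}z|$. Thus $|\sigma^{(k)}(y)|\le Ck!\,(2/|y|)^k$ for real $y\ne0$. On the support of $g_{\omega,l}$ we have $|v\cdot x-t|\ge3/K$. Therefore the $k$-th derivative of $\sigma(a(v\cdot x-t))$ with respect to $y_1=K\omega\cdot x$ is at most $Ck!$ there, uniformly in $a$.

By Leibniz's rule, the $k$-th derivative of its product with $\chi$ is at most $C^{k+1}(k!)^2$. Integrating by parts $k$ times against $\cos Ly_1$ bounds the inner product by $C^{k+1}(k!)^2L^{-k}$. Taking $k=\lfloor c\sqrt L\rfloor$ proves (c). □

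*Proof of theorem 4.* Choose $K\le Cn^{1/d}$ such that $K|\Omega|\ge26n$. Put $L=C_1\log^2(nV)$. By taking $C_1=C_1(d,s)$ large, we can make $\varepsilon n^2V(1+N)^s$ smaller than any prescribed constant. Consider
$$
f(x)=\frac{(1+N)^{-s}}{|\Omega|}\sum_{\omega\in\Omega}\cos(N\omega\cdot x),
$$
which belongs to $\Gamma^s$.

Let $h\in H_n^V(\sigma)$, and write each nonconstant neuron as $\sigma(a(v\cdot x-t))$ with $|v|=1$. There is at most one $\omega\in\Omega$ at distance less than $2/K$ from $v$ or $-v$. If there is one, we may change the signs of $a,v,t$ so that $|v-\omega|<2/K$. We then discard the pairs $(\omega,l)$ with $|t-l/K|\le6/K$.

At most $13n$ pairs are discarded. The set $\mathcal F$ of remaining pairs thus satisfies $K|\Omega|/2\le|\mathcal F|\le Cn$. Put $g=\sum_{(\omega,l)\in\mathcal F}g_{\omega,l}$. Lemma 7 and the choice of $L$ give
$$
\begin{aligned}
|\langle h,g\rangle|&\le V|\mathcal F|\varepsilon\le\tfrac1{10}(1+N)^{-s},\\
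\langle f,g\rangle&\ge(1+N)^{-s}\Big(\frac{|\mathcal F|}{2K|\Omega|}-|\mathcal F|\varepsilon\Big)\ge\tfrac15(1+N)^{-s},\\
\|g\|_2^2&\le C|\mathcal F|/K+|\mathcal F|^2\varepsilon\le C|\Omega| .
\end{aligned}
$$
Constant neurons are covered by lemma 7(a) with $v\perp\omega$. Consequently
$$
\|f-h\|_2\ge\frac{\langle f-h,g\rangle}{\|g\|_2}\ge cL^{-s}K^{-s-(d-1)/2},
$$
which is the assertion. □

For every $s>1/2$, the exponent in theorem 4 is strictly smaller than the exponent $\kappa$ in theorem 2.

For $s=1$ there is a matching upper bound. Barron [3] showed that $\Gamma^1$ lies in a fixed multiple of the closed absolutely convex hull, in $L_2$, of the indicators of half-spaces. Makovoz [13] showed that every element of this hull is within $Cn^{-1/2-1/(2d)}$ of an absolutely convex combination of $n$ indicators. Each indicator is an $L_2$ limit of logistic units. Together with theorem 4 and corollary 1, this gives the following comparison.

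**Corollary 2.** Let $d\ge2$, and let $V_0\le V_n\le\exp(n^{o(1)})$, where $V_0$ is a sufficiently large constant. Then, as $n\to\infty$,
$$
\operatorname{dist}\big(\Gamma^1,H_n^{V_n}(\sigma),L_2\big)=n^{-1/2-1/(2d)+o(1)},
$$
whereas
$$
\operatorname{dist}\big(\Gamma^1,H_n(\sigma),L_2\big)=n^{-1/2-1/d+o(1)}.
$$
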